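# AVERAGING CONDITIONAL QUANTILES OVER AN INDEX: MINIMAX RATES UNDER ARBITRARY HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christou and Akritas fit single-index quantile regression through the partial mean $E(Q_\tau(Y|X)\mid b'X=u)$. We find the minimax exponent for estimating this quantity at a point, allowing any number $0\le k<d$ of conditioning indices. The dimension $d$ is fixed, and the covariate density is bounded above and below on a cube. The quantile function, which need not be single-index, and its partial mean are $s$-Hölder. Near zero, the error density is bounded above and below and is $\gamma$-Hölder, $0\le\gamma\le1$. It may otherwise depend on the covariates in any way. The minimax rate is $n^{-\alpha+o(1)}$, where
$$\alpha=\frac{s}{\max\{\,2s+k,\ (2s+d)/(1+\gamma),\ d\,\}}.$$
It is attained by a multiscale correction of a piecewise polynomial quantile estimator.

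**Outline**

1. Introduction
2. Averaged Quantile Regression: The Proposed Estimator; Main Results
3. Numerical Studies
4. Conclusions

The proofs follow the references.

## 1 Introduction

**Mean regression.** Averaging a regression function over an index costs nothing, because $E\{E(Y|X)\mid b'X\}=E(Y\mid b'X)$. One smooths $Y$ against $b'X$, and the dimension $d$ of $X$ does not enter the rate.

**Quantile regression.** Conditional quantiles obey no such identity. Christou and Akritas (2016a, b) work instead with the partial mean
$$g(u|b)=E\big(Q_\tau(Y|X)\mid b'X=u\big),$$
which equals the link when a single-index model holds with index $b$. They estimate it by smoothing $d$-dimensional pilot quantiles against $b'X_i$. To improve the pilot, they add a preliminary round of variable selection.

This raises a basic question: *how much of the pilot's curse of dimensionality survives the averaging?* The same question arises for average quantile effects and for marginal integration (see Newey, 1994, for partial means).

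### Possible Approaches

- **Undersmoothed plug-in.** Average a local polynomial or series estimator and control its Bahadur remainder (Chaudhuri, Doksum and Samarov, 1997; De Gooijer and Zerom, 2003; Kong, Linton and Xia, 2010; Belloni et al., 2019).

  **Disadvantage:** this gives only sufficient conditions, and they can be strong. For average derivatives, the first of these papers requires smoothness above $3+3d/2$.

- **Influence function correction.** Add $(\tau-I\{Y\le\hat Q(X)\})/\hat f(0|X)$ to the pilot $\hat Q(X)$, where $f$ is the error density.

  **Disadvantage:** under unrestricted heteroscedasticity, $f(0|x)$ has no smoothness in $x$ on which to base an estimate.

- **Higher-order correction.** Robins et al. (2008, 2009) develop such estimators, and minimax lower bounds, for functionals of conditional means. Kennedy et al. (2024) and Hou and Li (2026) treat pointwise treatment effects. For a mean with missing responses, the lower bound of Robins et al. has exponent $2s/(2s+d)$, for $s<d/2$, in the limit of a propensity with no smoothness.

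  **Disadvantage:** for quantiles, the role of the propensity is played by a density, and the estimating equation is nonlinear in the unknown function.

To our knowledge, the best possible rate for a partial mean of conditional quantiles was not known. Under the assumptions in the abstract, we show that it is the slowest of three rates, up to $n^{o(1)}$:

- $n^{-s/(2s+k)}$, the cost of smoothing in $k$ dimensions, which means also pay.
- $n^{-s(1+\gamma)/(2s+d)}$, the cost of linearizing around the best pilot. No estimator can remove this remainder.
- $n^{-s/d}$, the approximation error at the spacing of the design points. It is present even when the error density is constant near zero.

In particular, if the error density is only bounded above and below, averaging does not improve the exponent of the pilot at all.

## 2 Averaged Quantile Regression

Let $\{Y_i,X_i\}_{i=1}^n$ be iid, fix $\tau\in(0,1)$, and write
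$$Y=Q(X)+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau .$$
Let $B$ be a $d\times k$ matrix with orthonormal columns, $0\le k<d$. The target is
$$g(u|B)=E\big(Q(X)\mid B'X=u\big).$$
For $k=1$ this is the function of Christou and Akritas. For $k=0$ it is the average quantile $E\,Q(X)$.

Let $\pi$ be the density of $B'X$ when $X$ is uniform on $[0,1]^d$. We fix a point $u$ such that $\pi$ is positive and infinitely differentiable on a closed ball $\mathcal U$ around $u$. For $k=1$, this excludes only finitely many interior points of the range of $B'X$.

Let $\underline s$ be the largest integer strictly below $s>0$. A function is $(s,L)$-Hölder if its derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$.

**Assumptions.** Fix $s>0$, $\gamma\in[0,1]$ and a sufficiently large constant $L\ge L_0(\tau)\ge2$.

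- **(A1)** $X$ has an unknown density $p$ on $[0,1]^d$, with $1/L\le p\le L$.
- **(A2)** $Q$ is $(s,L)$-Hölder.
- **(A3)** Given $X=x$, the error has a density $f(e|x)$. For $e,e'\in[-1/L,1/L]$,
$$1/L\le f(e|x)\le L,\qquad |f(e|x)-f(e'|x)|\le L|e-e'|^\gamma .$$
- **(A4)** If $k\ge1$, then $g(\cdot|B)$ is $(s,L)$-Hölder on $\mathcal U$.

Both $p$ and $f$ need only be measurable in $x$. The shape of the error law, as well as its scale, may change with $x$. No moments of $Y$ are required.

Call this class $\mathcal P$, and put
$$\mathcal R_n=\inf_{\hat g}\sup_{P\in\mathcal P}\big\{E_P(\hat g-g(u|B))^2\big\}^{1/2},\qquad \lambda=\log n,\qquad r=(\lambda/n)^{s/(2s+d)} .$$
Constants $c,C>0$ depend on neither $n$ nor $P$. Bounds are asserted for all large $n$.

### 2.1 The Proposed Estimator

**Goals:**

- Make the bias of the pilot much smaller than its pointwise error $r$.
- Keep the variance of its averages small, without estimating $1/f(0|x)$.

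For dyadic $h$, let $\mathcal V_h$ be the space of functions that are polynomials of degree at most $\underline s$ on each grid cube of side $h$. Let $\Pi_h$ be the orthogonal projection onto $\mathcal V_h$ in $L^2([0,1]^d,dx)$, with kernel $\Pi_h(x,x')$. Split the sample into three parts of size $\lfloor n/3\rfloor$, one for each step.

**Step 1: preliminary fit.** Let $h_0$ be the largest power of $1/2$ with $h_0^s\le r$. Let $\hat Q$ minimize $\sum_i\rho_\tau(Y_i-v(X_i))$ over $v\in\mathcal V_{h_0}$, where $\rho_\tau(e)=e(\tau-I\{e<0\})$.

**Step 2: multiscale correction.** If $\gamma=0$, set $\tilde Q=\hat Q$ and go to Step 3. Otherwise choose a target bias $\delta<h_0^s$, as specified in Proposition 1.

Put $\eta=L^{-2}$ and $\nu=1-L^{-4}$. Let $m$ be the least integer with $\nu^m\le2^{-(s+1+d/2)}$, and $J$ the least integer with $(2^{-J}h_0)^s\le\delta$. For $t=1,\dots,T=mJ$, set
$$h_t=2^{-\lceil t/m\rceil}h_0,\qquad \ell_t=\Big(\frac{\delta}{\lambda^2h_t^s}\Big)^{1/\gamma},\qquad n_t=\Big\lfloor\frac{n}{6(T-t+1)^2}\Big\rfloor .$$
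Take disjoint batches of sizes $n_t$ from the second part of the sample, and compute in turn
$$R_t(x,y)=\tau-I\{y\le\hat Q(x)\}-\sum_{j<t}D_j(x)\,\frac{I\{|y-\hat Q(x)|\le\ell_j\}}{2\ell_j},$$
$$D_t(x)=\frac{\eta}{n_t}\sum_{i\in\text{batch }t}\Pi_{h_t}(x,X_i)\,R_t(X_i,Y_i).$$
The corrected pilot is $\tilde Q=\hat Q+\sum_{t\le T}D_t$.

**Step 3: averaging.** Let $H=n^{-1/(2s+k)}$. Among the points with $\|B'X_i-u\|\le H$, regress $\tilde Q(X_i)$ by least squares on polynomials of degree at most $\underline s$ in $B'X_i-u$. Let $\hat g$ be the intercept, truncated to $[-L,L]$, or zero if the fit is not unique. For $k=0$, the intercept is the sample mean of the $\tilde Q(X_i)$.

**Remark.** Step 2 consists of $O(\log n)$ closed-form updates. It works for three reasons.

- The residual is linear in the earlier corrections, so their noise never becomes bias.
- Repeated steps of fixed size invert the unknown weight $p(x)f(0|x)$.
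- Each correction keeps its own window $\ell_j$. Coarse corrections have larger means and little noise, so they receive narrow windows. Fine corrections have small means and much noise, so they receive wide ones.

The coarse-to-fine schedule is borrowed from multigrid methods (Brandt, 1977). When unrolled, the recursion is a Neumann series of the kind behind higher-order influence functions (Robins et al., 2008; Liu et al., 2017). Step 3 is the local polynomial version of the smoother of Christou and Akritas.

### 2.2 Main Results

**Theorem (Minimax rate).** Under (A1)–(A4), $\mathcal R_n=n^{-\alpha+o(1)}$, where
$$\alpha=\frac{s}{\max\{\,2s+k,\ (2s+d)/(1+\gamma),\ d\,\}}.\tag{1}$$
When one term of the maximum is strictly largest, the following sharper bounds hold.

1. If it is $2s+k$, then $\ cn^{-s/(2s+k)}\le\mathcal R_n\le Cn^{-s/(2s+k)}$.
2. If it is $(2s+d)/(1+\gamma)$, then $\ c(r/\lambda)^{1+\gamma}\le\mathcal R_n\le C\lambda^2r^{1+\gamma}$.
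3. If it is $d$, then $\ n^{-s/d}e^{-C\sqrt{\log n}}\le\mathcal R_n\le n^{-s/d}e^{-c\sqrt{\log n}}$.

The proposed estimator attains all the upper bounds.

Thus $E\,Q(X)$ can be estimated at rate $n^{-1/2}$ if $s\gamma>d/2$, and cannot if $s\gamma<d/2$. With one index, the rate $n^{-s/(2s+1)}$ is attainable if
$$d-1<\min\{2s,\ \gamma(2s+1)\},$$
and is not attainable if the inequality is strictly reversed.

The Theorem rests on two propositions.

**Proposition 1 (A nearly unbiased pilot).** Assume (A1)–(A3) and $\gamma>0$. Consider either of the following choices of $\delta$, with the accompanying value of $V$.

- **(a)** $\delta=\lambda^2r^{1+\gamma}+(\lambda^{4+2/\gamma}/n)^{s/d}$, and $V=C$.
- **(b)** If $\gamma d>2s$: $\delta=n^{-s/d}e^{-\kappa\sqrt\lambda}$ for a fixed $\kappa\in(0,1]$, and $V=n^{C\kappa^2}$, with $C$ independent of $\kappa$.

Conditionally on the first part of the sample, outside an event of probability at most $C/n$,
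$$\sup_x|E\tilde Q(x)-Q(x)|\le C\delta,\qquad \sup_x\operatorname{Var}\tilde Q(x)\le\frac{CV^2}{n\delta^{d/s}},$$
$$\operatorname{Var}\int\tilde Q(x)\,\omega(x)\,dx\le\frac{V^2\|\omega\|_2^2}{n}\quad\text{for every }\omega\in L^2 .$$

Choice (a) does not involve $k$, $B$ or $u$, so one pilot serves every index. Choice (b) gains further by refining the grid until most cubes contain no observation.

**Proposition 2 (Lower bounds).** Even when $X$ is known to be uniform,
$$\mathcal R_n\ge c\max\big\{n^{-s/(2s+k)},\ (r/\lambda)^{1+\gamma},\ n^{-s/d}e^{-C\sqrt\lambda}\big\}.$$
The first and third bounds use error densities whose derivatives in $e$, of each order, are bounded uniformly in $n$ and $x$.

At $\gamma=1$, the middle term in (1) never exceeds both of the others. Further smoothness of the error density in $e$ therefore cannot improve the exponent.

**Corollary (The value of variable selection).** Suppose in addition that $Q$ depends only on a known set $S$ of $d^*\ge1$ covariates. The errors may still depend on all $d$.

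1. The exponent (1) is attained with $d^*$ in place of $d$.
2. This exponent is optimal if $k<d^*$ and $B$ involves only covariates in $S$.
3. The rate in part 1 holds in probability if $S$ is replaced by a consistent selection made on an independent subsample.

**Remark.** For $k\ge1$, the lower bounds also hold for contrasts $g(u|B)-g(u'|B)$ with $u'\ne u$ fixed, because our constructions vanish near $u'$. If instead $\epsilon$ is independent of $X$ with finite variance, these are contrasts of $E(Y\mid B'X)$, and $d$ does not enter the rate. For the shape of $g(\cdot|B)$, the curse of dimensionality is thus caused by heteroscedasticity.

## 3 Numerical Studies

Table 1 evaluates (1); it is not a simulation. We take $k=1$ and $s=2$, the smoothness used by a local linear pilot. The dimensions 5, 10 and 11 are those of the examples and the housing data in Christou and Akritas (2016b).

| $d$ | 2 | 3 | 4 | 5 | 10 | 11 |
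|---|---|---|---|---|---|---|
| Conditional mean | 2/5 | 2/5 | 2/5 | 2/5 | 2/5 | 2/5 |
| Quantile, $\gamma=1$ | 2/5 | 2/5 | 2/5 | 2/5 | 1/5 | 2/11 |
| Quantile, $\gamma=1/2$ | 2/5 | 2/5 | 3/8 | 1/3 | 1/5 | 2/11 |
| Quantile, $\gamma=0$ | 1/3 | 2/7 | 1/4 | 2/9 | 1/7 | 2/15 |

**Table 1:** minimax exponents for a partial mean over one index.

**Comments:**

- With Lipschitz error densities, $d=5$ is the last dimension that keeps the one-dimensional exponent.
- From $d=9$ on, no estimator reaches $n^{-1/4}$ uniformly over $\mathcal P$. This is the accuracy that plug-in arguments commonly require.
- For $\gamma\ge1/2$, correctly reducing ten covariates to three doubles the exponent.

## 4 Conclusions

- Under (A1)–(A4), a partial mean of conditional quantiles has three minimax regimes, where a partial mean of conditional means has one.
- A finite sequence of linear corrections attains the optimal exponent in all three.
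- Variable selection replaces $d$ by $d^*$, even when the discarded variables drive the heteroscedasticity.
- The lower bounds concern general smooth $Q$ and general error laws. They are not claimed for an exact single-index model or for location-scale errors.
- The estimator uses $s$, $\gamma$ and $L$. Adaptation to them, and the exact subpolynomial factors, remain open.

## Appendix: Proofs

We use two standard facts about piecewise polynomials:
$$\|Q-\Pi_hQ\|_\infty\le Ch^s,\qquad \|\Pi_h(x,\cdot)\|_2^2\le Ch^{-d}.\tag{2}$$

### A.1 The preliminary fit

The following rate is classical (Chaudhuri, 1991; Guerre and Sabbah, 2012). We prove it because we assume no regularity of $f$ in $x$.

**Lemma.** Under (A1)–(A3), the event $\mathcal E=\{\|\hat Q-Q\|_\infty\le Cr\}$ has probability at least $1-C/n$.

*Proof.* There are at most $n$ cubes of side $h_0$. By Chernoff's inequality, outside an event of probability $C/n$, each cube $I$ contains $N_I\ge cnh_0^d\ge c\lambda/r^2$ observations. Condition on which observations fall in $I$.

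For $|a|\le1/L$,
$$E\{\rho_\tau(\epsilon-a)-\rho_\tau(\epsilon)\mid X\}=\int_0^a\{P(\epsilon\le e\mid X)-\tau\}\,de\in\Big[\frac{a^2}{2L},\frac{La^2}{2}\Big].$$
Let $Q_0=\Pi_{h_0}Q$. Let $v$ be a polynomial of degree at most $\underline s$ with $\sup_I|v|=Ar$, where $A$ is a constant. By (2) and equivalence of norms on polynomials, the expected loss of $Q_0+v$ on $I$ exceeds that of $Q_0$ by at least $(cA^2-C)r^2$.

The loss difference is bounded by $Ar$ and is 1-Lipschitz in $v(X)$. By symmetrization and contraction, the largest deviation of its sample mean from its expectation, over all such $v$, has expectation at most $CAr/\sqrt{N_I}$. By the bounded differences inequality, this deviation is at most $CAr\sqrt{\lambda/N_I}\le CAr^2$ with probability at least $1-n^{-2}$.

For large $A$, the empirical loss difference is therefore positive for all such $v$. By convexity, every minimizer lies within $Ar$ of $Q_0$ on $I$. A union bound over the cubes completes the proof. ∎

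### A.2 Proof of Proposition 1

Condition on the first part of the sample, and assume $\mathcal E$. Write $\Pi_t,\mathcal V_t$ for $\Pi_{h_t},\mathcal V_{h_t}$. These spaces increase with $t$.

Both choices of $\delta$ satisfy $\lambda^2r^{1+\gamma}\le\delta<h_0^s$. Hence
$$T\le C\lambda,\qquad h_T^s\le\delta<2^sh_T^s,\qquad r\le\ell_t\le C\lambda^{-2/\gamma}.\tag{3}$$

**The recursion.** Define
$$a_0(x)=p(x)\int_0^1f\big(z\{\hat Q(x)-Q(x)\}\mid x\big)\,dz,\qquad a_j(x)=p(x)\,\frac{P(|Y-\hat Q(x)|\le\ell_j\mid X=x)}{2\ell_j}.$$
By (A1), (A3) and (3), these functions take values in $[L^{-2},L^2]$, and
$$\|a_j-a_0\|_\infty\le C\ell_j^\gamma=\frac{C\delta}{\lambda^2h_j^s},\qquad \sum_{j\le T}\|a_j-a_0\|_\infty\le\frac C{\lambda^2}.\tag{4}$$
The second bound follows by summing a geometric series.

Since $p(x)\{\tau-P(Y\le\hat Q(x)\mid x)\}=a_0(x)(Q-\hat Q)(x)$, we have
$$D_t=\eta\Pi_t\Big[a_0(Q-\hat Q)-\sum_{j<t}a_jD_j\Big]+\xi_t,\tag{5}$$
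where $\xi_t\in\mathcal V_t$ has mean zero given the earlier batches.

On the polynomials of any one cube, the map $v\mapsto\Pi_t(a_0v)$ is self-adjoint with spectrum in $[L^{-2},L^2]$. Hence, on every cube $I$ of side $h_t$,
$$\|v-\eta\Pi_t(a_0v)\|_{L^2(I)}\le\nu\|v\|_{L^2(I)},\qquad v\in\mathcal V_t.\tag{6}$$

**Bias.** Let $e_t=Q-\hat Q-\sum_{j\le t}ED_j$. Taking expectations in (5),
$$e_t=e_{t-1}-\eta\Pi_t(a_0e_{t-1})+\eta\Pi_t\sum_{j<t}(a_j-a_0)ED_j .$$

Let $|F|_t$ be the largest root mean square of $F$ over a grid cube of side $h_t$. Then $|\Pi_tF|_t\le|F|_t\le\|F\|_\infty$, and $\|v\|_\infty\le C|v|_t$ for $v\in\mathcal V_t$. Halving the mesh multiplies this norm by at most $2^{d/2}$.

The function $e_{t-1}-(Q-\Pi_tQ)$ belongs to $\mathcal V_t$. So (2) and (6) give
$$|e_t|_t\le\nu|e_{t-1}|_t+Ch_t^s+\Gamma_t,\qquad \Gamma_t=\sum_{j<t}\|a_j-a_0\|_\infty\|ED_j\|_\infty.\tag{7}$$

We show by induction that $\Gamma_t\le\delta$. Clearly $\Gamma_1=0$. Suppose that the bound holds through step $t$. By (3), up to that step it can be absorbed into the middle term of (7).

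Let $x_i$ be the value of $|e_j|_j/h_j^s$ at $j=mi$. We have $x_0\le C$ on $\mathcal E$. For $mi\le t$, the choice of $m$ gives
$$x_i\le\nu^m2^{s+d/2}x_{i-1}+C\le x_{i-1}/2+C .$$
At the intermediate steps, the ratio is at most $2^{s+d/2}x_{i-1}+C$. Thus $|e_j|_j\le Ch_j^s$ for all $j\le t$, with $C$ independent of $t$.

Since $ED_j=e_{j-1}-e_j\in\mathcal V_j$, it follows that
$$\|ED_j\|_\infty\le Ch_j^s.\tag{8}$$
By (3) and (4), $\Gamma_{t+1}\le CT\delta/\lambda^2\le\delta$ for large $n$. This closes the induction.

Finally, $|e_T|_T\le Ch_T^s$ and (2) give $\|e_T\|_\infty\le Ch_T^s\le C\delta$, which is the bias bound.

**Propagation of noise.** Let $S_t=\sum_{j\le t}(D_j-ED_j)$. Because (5) is linear,
$$S_t=\sum_{i\le t}A_{t,i}\,\xi_i$$
for nonrandom linear maps $A_{t,i}:\mathcal V_i\to\mathcal V_t$.

Fix $i$ and $\xi\in\mathcal V_i$, and put $y_t=A_{t,i}\xi$, with $y_{i-1}=0$ and $y_i=\xi$. For $t>i$,
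$$y_t=y_{t-1}-\eta\Pi_t(a_0y_{t-1})-\eta\Pi_t\sum_{j=i}^{t-1}(a_j-a_0)(y_j-y_{j-1}).$$
By (4) and (6),
$$\|y_t\|_2\le\nu\|y_{t-1}\|_2+C\lambda^{-2}\max_{j<t}\|y_j\|_2 .$$
For large $n$, this first gives $\|y_t\|_2\le\|\xi\|_2$, and then $\|A_{t,i}\|\le\nu^{t-i}+C\lambda^{-2}$.

Define the nondecreasing sequence
$$W_t=1+\sum_{j<t}\Big(\frac L{2\ell_j}\Big)^{1/2}\sup_x\{ED_j(x)^2\}^{1/2}.$$
A new observation is independent of the earlier batches. By Minkowski's inequality, $E\{R_t(X,Y)^2\mid X=x\}\le W_t^2$.

Moreover, $\langle D_t,\omega\rangle$ is the batch mean of $\eta(\Pi_t\omega)(X_i)R_t(X_i,Y_i)$. As $\eta^2p\le1$, we obtain $E\langle\xi_t,\omega\rangle^2\le W_t^2\|\omega\|_2^2/n_t$. The $\xi_i$ are martingale differences, so
$$E\langle S_t,\omega\rangle^2\le W_t^2\|\omega\|_2^2\sum_{i\le t}\frac{(\nu^{t-i}+C\lambda^{-2})^2}{n_i}.\tag{9}$$

For every $t$, the sum in (9) is at most $C\lambda^2/n$, because $n_i\ge cn/\lambda^2$. For $t=T$, it is at most
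$$\frac Cn\sum_{q=0}^{T-1}(\nu^{2q}+\lambda^{-4})(q+1)^2\le\frac Cn .$$
This proves the bound for averages, with $V=CW_T$. The choice $\omega=\Pi_T(x,\cdot)$, together with (2) and (3), proves the pointwise bound. It remains to bound $W_T$.

**Size of $W_T$.** Apply (9) to $S_t$ and $S_{t-1}$ with $\omega=\Pi_t(x,\cdot)$. Together with (8), this gives
$$\{ED_t(x)^2\}^{1/2}\le Ch_t^s+C\lambda W_t(nh_t^d)^{-1/2}.$$
Since $h_t^s\le r\le\ell_t$,
$$W_{t+1}\le W_t(1+C\sqrt r+Cz_t),\qquad z_t=\lambda(nh_t^d\ell_t)^{-1/2}.$$
As $T\sqrt r\to0$, we have $W_T\le C\prod_t(1+Cz_t)$. The definition of $\ell_t$ and (3) give
$$z_t^2\le Z\,(h_T/h_t)^{d-s/\gamma},\qquad Z=\frac{\lambda^{2+2/\gamma}}{nh_T^d}.$$

In case (a), $Z\le C\lambda^{-2}$, so $z_T\le C/\lambda$. Also $z_1^2\le C\lambda r$, because $\ell_1\ge r$ and $nh_1^d\ge c\lambda/r^2$. The sequence $z_t$ is proportional to a power of $h_t$, and hence is monotone. Thus every $z_t\le C/\lambda$, and $W_T\le C$.

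In case (b), $d-s/\gamma>d/2$ and $0\le\log Z\le2\kappa d\sqrt\lambda/s$. Therefore
$$\log W_T\le C+m\sum_{i\ge0}\log\big(1+C\sqrt Z\,2^{-id/4}\big)\le C(1+\log Z)^2\le C\kappa^2\lambda .\qquad∎$$

### A.3 Proof of Proposition 2

We use the method of two priors (Tsybakov, 2009, Section 2.7). Suppose that two priors give probability tending to one to subsets of $\mathcal P$ whose values of $g(u|B)$ are separated by $\Delta$. If the two mixture laws of the sample are at total variation distance $o(1)$, then $\mathcal R_n\ge c\Delta$.

**Common setting.** Let $X$ be uniform. Use orthonormal coordinates $(v,z)$, with $v=B'x$ and $z\in\mathbb R^{d-k}$. For small $h$, choose $M\asymp h^{-(d-k)}$ disjoint cubes of side $h$ inside $[0,1]^d$. They are aligned with these coordinates and centered at points $x_1,\dots,x_M$ of the slice $\{v=u\}$.

Fix smooth functions $\psi,\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\psi\le1$ and $|\varphi|\le1$, such that
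$$\int\psi(0,z)\,dz>0,\qquad\int\varphi(0,z)\,dz=0,\qquad\varphi=1\text{ on the support of }\psi .$$
This is possible because $k<d$. Put $\psi_j(x)=\psi((x-x_j)/h)$, and define $\varphi_j$ likewise.

Suppose that $Q=\sum_j(q_j\varphi_j+q_j'\psi_j)$, with all coefficients at most $c_1h^s$ in absolute value. Then $g(v|B)=\pi(v)^{-1}\int Q(v,z)\,dz$, where $\pi=1$ if $k=0$. For a small enough constant $c_1$, both (A2) and (A4) hold, and
$$g(u|B)=c_h\,\frac1M\sum_jq_j',\qquad c_h\asymp1.\tag{10}$$

Let $U$ be independent of $X$ and normal, with variance one and $\tau$-quantile zero.

**First bound.** Take $h=n^{-1/(2s+k)}$ and $\epsilon=U$. Compare $Q=0$ with $Q=c_1h^s\sum_j\psi_j$. The Kullback–Leibler divergence between the two sample laws is at most $Cnh^{2s+k}=C$. By (10) and the two-point bound, $\mathcal R_n\ge ch^s$.

**Second bound.** Rates of the form $r^{1+\gamma}$ are known for worst-case smooth functionals in Gaussian shift models (Koltchinskii and Zhilova, 2021). Here the functional is fixed, and we place an oscillation in the error law.

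Take $h=r^{1/s}$ and, for a small constant $c_2$, set
$$\sigma=\frac{c_2r}{\sqrt\lambda},\qquad\ell=\frac\sigma{\sqrt{8\lambda}},\qquad\Delta=\frac{\ell^{1+\gamma}}2 .$$
Draw $q_1,\dots,q_M$ independently from $N(0,\sigma^2)$. The two hypotheses correspond to the two signs in
$$Y=U+\sum_j\big\{q_j\varphi_j(X)\pm\Delta\psi_j(X)\cos(U/\ell)\big\}.\tag{11}$$

*Membership in $\mathcal P$.* On cube $j$, the derivative of (11) in $U$ is
$$1\mp\tfrac12\ell^\gamma\psi_j(X)\sin(U/\ell)\in[1/2,3/2].$$
The map is therefore increasing, and $Q=\sum_j(q_j\varphi_j\pm\Delta\psi_j)$. By (10), $g(u|B)=\pm c_h\Delta$.

The displayed derivative is $\gamma$-Hölder in $U$ with constant one, because $\min(2,a)\le2a^\gamma$ for $a>0$. The error density is the normal density of $U$ divided by this derivative. As a function of the error, $U$ is 2-Lipschitz and vanishes at zero. Hence (A3) holds for $L\ge L_0(\tau)$.

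Finally, $M\le n$, so $\max_j|q_j|\le2\sigma\sqrt\lambda\le c_1h^s$ with probability tending to one.

*Indistinguishability.* Let $\theta=0$ for the plus sign and $\theta=1/2$ for the minus sign. Define
$$\tilde Y_i=U_i+\sum_jq_j\varphi_j(X_i),\qquad\Theta_j=(2\pi\theta-q_j/\ell)\bmod2\pi ,$$
where, in this paragraph and the next three, $\pi$ denotes the usual constant. Because $\varphi_j=1$ on the support of $\psi_j$,
$$Y_i=\tilde Y_i+\Delta\sum_j\psi_j(X_i)\cos(\tilde Y_i/\ell+\Theta_j).$$
Under both hypotheses, the sample is thus the same function of $(X_i,\tilde Y_i)_{i\le n}$ and $(\Theta_j)_{j\le M}$. The law of $(X_i,\tilde Y_i)_{i\le n}$ does not depend on the sign.

Given $(X_i,\tilde Y_i)_{i\le n}$, the $q_j$ are independent normal variables. Their variances are at least $(\sigma^{-2}+N_j)^{-1}$, where $N_j$ counts the observations in cube $j$. With probability tending to one, every $N_j\le2nh^d=2c_2^2\sigma^{-2}\le\sigma^{-2}$.

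On this event, each $\Theta_j$ is a wrapped normal variable with variance parameter at least $\sigma^2/(2\ell^2)=4\lambda$. By its Fourier series, its total variation distance from the uniform law is at most $\sum_{l\ge1}e^{-2\lambda l^2}\le2n^{-2}$, under either sign.

The two mixtures are consequently at distance at most $4Mn^{-2}+o(1)=o(1)$. This gives $\mathcal R_n\ge c\Delta\ge c(r/\lambda)^{1+\gamma}$.

**Third bound.** We use priors with matching moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). Set
$$nh^d=e^{-2\sqrt\lambda},\qquad K=\lceil\sqrt\lambda\rceil,\qquad\mu=\tfrac12\min(\tau,1-\tau),\qquad a=\tfrac13c_1\mu h^s .$$
Fix smooth densities $f_-,f_0,f_+$ supported in $(-3,-2)$, $(-2,2)$ and $(2,3)$, respectively. Take $f_0$ even and equal to $1/3$ on $[-1,1]$.

For $w_j\in[\mu,2\mu]$ and $x$ in cube $j$, give $Y$ the conditional density
$$\big(\tau-w_j/2-a\psi_j(x)\big)f_-+w_jf_0+\big(1-\tau-w_j/2+a\psi_j(x)\big)f_+.\tag{12}$$
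Outside the cubes, use the same formula with $w_j=\mu$ and $\psi_j=0$. All three weights are positive.

On $[-1,1]$, the conditional distribution function is $\tau-a\psi_j(x)+w_jy/3$. Hence
$$Q=\sum_j\frac{3a}{w_j}\psi_j ,$$
and the error density equals $w_j/3$ on $[-1/2,1/2]$. All these laws belong to $\mathcal P$.

Draw the $w_j$ independently, putting mass $2^{1-K}\binom Ki$ at $\mu(1+i/K)$. The first prior uses the even $i\in\{0,\dots,K\}$, and the second uses the odd $i$. A $K$th finite difference annihilates polynomials of degree below $K$, so the priors have the same moments up to order $K-1$. Their values of $E(1/w_j)$ differ by
$$\frac{2^{1-K}K}\mu\sum_{i=0}^K\frac{(-1)^i\binom Ki}{K+i}=\frac{2^{1-K}K}\mu\int_0^1y^{K-1}(1-y)^K\,dy=\frac{2^{1-K}}{\mu\binom{2K}K}\ge8^{-K}.$$

The density (12) is affine in $w_j$. The likelihood from cube $j$ is therefore a polynomial in $w_j$ of degree at most $N_j$. Given the covariates, the two mixtures coincide unless some $N_j\ge K$. That event has probability at most
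$$M(nh^d)^K\le ne^{2\sqrt\lambda}\,n^{-2}\to0 .$$

By (10), the prior means of $g(u|B)$ differ by at least $ch^s8^{-K}$. Its prior standard deviations are at most $Ch^sM^{-1/2}$, which is of smaller order because $M\ge cn^{1/d}$. Chebyshev's inequality gives the required separation, and
$$\mathcal R_n\ge ch^s8^{-K}\ge n^{-s/d}e^{-C\sqrt\lambda}.\qquad∎$$

### A.4 Proof of the Theorem

The lower bounds are Proposition 2. For the upper bounds, let $\mathbf p$ be the vector of monomials of degree at most $\underline s$ in $k$ variables, and put
$$w(x)=H^{-k}\,\mathbf p\Big(\frac{B'x-u}H\Big)I\{\|B'x-u\|\le H\}.$$
For $k=0$, this means $w=1$. The density of $B'X$ is bounded above and below near $u$. Hence $\int\|w\|p\le C$ and $\int\|w\|^2p\le CH^{-k}$.

Let $\hat G$ be the average of $w(X_i)\,\mathbf p((B'X_i-u)/H)'$ over the third part of the sample. The smallest eigenvalue of $E\hat G$ is at least $c$. By Chebyshev's inequality, that of $\hat G$ is at least $c/2$, outside an event of probability $C/(nH^k)=CH^{2s}$.

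Since $|\hat g|\le L$ and $|g|\le L$, this event and $\mathcal E^c$ contribute at most $CH^{2s}$ to the mean squared error. Elsewhere $|\hat g-g(u|B)|\le C\|\zeta\|$, where $\zeta$ is the average of
$$w(X_i)\{\tilde Q(X_i)-g_u(B'X_i)\}$$
and $g_u$ is the Taylor polynomial of degree $\underline s$ of $g(\cdot|B)$ at $u$.

Suppose that $\gamma>0$. Condition on the first part of the sample, and assume $\mathcal E$. By the definition of $g$,
$$E(\zeta\mid\tilde Q)=\int w\,p\,(\tilde Q-Q)+E\big[w(X)\{g(B'X|B)-g_u(B'X)\}\big].$$
By Proposition 1 and (A4), its mean squared norm is at most $C\{\delta^2+V^2/(nH^k)+H^{2s}\}$.

The expected trace of $\operatorname{Var}(\zeta\mid\tilde Q)$ is at most
$$\frac Cn\int\|w\|^2p\;E(\tilde Q-g_u)^2\le\frac C{nH^k}\Big(1+\frac{V^2}{n\delta^{d/s}}\Big).$$
Taking $V\ge1$, we conclude that
$$\sup_{P\in\mathcal P}\{E(\hat g-g(u|B))^2\}^{1/2}\le C\delta+CV\big\{1+(n\delta^{d/s})^{-1/2}\big\}n^{-s/(2s+k)}.\tag{13}$$

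With choice (a), the right side is at most
$$C\big\{n^{-s/(2s+k)}+\lambda^2r^{1+\gamma}+(\lambda^{4+2/\gamma}/n)^{s/d}\big\}.$$
This proves (1) and parts 1 and 2 when $\gamma>0$. When $\gamma=0$, the same argument with $\tilde Q=\hat Q$ and the Lemma gives the bound $Cr$, as required.

In part 3, we have $\gamma d>2s$, so choice (b) is available. The second term of (13) is then at most $n^{-s/(2s+k)+C\kappa^2+o(1)}$. Since $s/(2s+k)>s/d$, this is $o(\delta)$ for a small enough fixed $\kappa$. ∎

### A.5 Proof of the Corollary

The error law given $X_S$ is a mixture of laws that have $\tau$-quantile zero and satisfy (A3). Thus $(X_S,Y)$ satisfies (A1)–(A3) in dimension $d^*$. Run Steps 1 and 2 on $(X_S,Y)$, and Step 3 as before.

In Section A.4, the weight $wp$ is now integrated over the coordinates outside $S$. This increases neither its $L^1$ norm nor its $L^2$ norm. The upper bounds therefore hold with $d^*$ in place of $d$, which proves part 1.

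For part 2, apply Proposition 2 in dimension $d^*$ and append independent uniform covariates.

For part 3, the estimator based on the selected set equals the estimator based on $S$ with probability tending to one. ∎
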